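# The Generalized Alternating Sinkhorn Algorithm: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the convergence theorems of Fan, Wu and Wu for the GAS-II algorithm in optimal production transport. We observe that the two slack vectors of their model are the used and unused capacity of one extra column, so that GAS-II minimizes a smooth convex function alternately in two blocks. Comparing two iterates shows that the later squared residuals sum to at most a constant times the current residual. One integration then shows that at most $8\sqrt N LR/\delta$ iterations of the entire run violate the stopping criterion, which implies the known bound $\lceil 4+8\sqrt N LR/\delta\rceil$. The proof needs no optimal dual solution, no recursion for the optimality gap, and no switching strategy.

**Key words.** Optimal production transport, Sinkhorn algorithm, capacity constraints, iteration complexity

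## 1. Introduction

Optimal Transport (OT), which goes back to Monge and Kantorovich, asks for the cheapest way to move a given supply to a given demand. Large instances are often solved by the Sinkhorn algorithm, which fits the rows and columns of a regularized plan in turn [7]. This algorithm reaches marginal error $\delta$ in $O(\delta^{-2})$ iterations [1], and in fact in $O(\delta^{-1})$ iterations [3]. The Double Regularization Method (DRM) [10] extends it to plans with capacity constraints.

Fan, Wu and Wu [4] also let the supply vary. After production costs and lower capacities are absorbed into the data, their Optimal Production Transport (OPT) model reads

$$
\min_{\boldsymbol\gamma}\ \sum_{i,j=1}^N C_{ij}\gamma_{ij}
\quad\text{s.t.}\quad
\hat u_i\le\sum_{j=1}^N\gamma_{ij}\le\bar u_i,\quad
\sum_{i=1}^N\gamma_{ij}=v_j,\quad
0\le\gamma_{ij}\le\eta_{ij}.
\tag{1.1}
$$

They solve a regularization of (1.1) by the Generalized Alternating Sinkhorn-II (GAS-II) algorithm. Their main results [4, Theorems 3.3 and 3.4] state that its limit points are coordinatewise dual maximizers, and that it stops within $\lceil 4+8\sqrt NLR/\delta\rceil$ iterations.

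The work in their analysis has two sources. (1) It follows five groups of dual variables, and two groups must be bounded separately, both along the run and at an optimum. (2) The residual is reached indirectly: one derives a quadratic recursion for the optimality gap, and then invokes the switching strategy of [3] to solve it and return to the residual. The statement on limit points also relies on a theorem of Tseng [8]. Recent analyses of related algorithms keep the recursion [6, 9]. In [9], switching is replaced by the doubling argument of [5], which uses an additional monotonicity lemma.

To remove (1), we store the slack variables in an extra column. Dummy destinations are a classical device, used for example in partial transport [2]. Here the extra column also absorbs both slack entropies, and GAS-II becomes exactly the DRM on an $N\times(N+1)$ array. Only one vector then needs a bound. This also closes a gap, since the separate bounds asserted in [4, Lemma 3.5] can fail (Appendix A).

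To remove (2), we compare each iterate with a later one. The residual norms then satisfy

$$
e_l^2+e_{l+1}^2+\cdots\le A\,e_l,
$$

and a single integral shows that at most $2A/\theta$ terms of such a sequence exceed $\theta$.

Several ingredients are borrowed, and we prove each where it is used. The descent estimate is standard, the centered Hölder inequality is used as in [3, 4], and Lemma 3.3 shortens a computation of [4]. That the comparison point need not be optimal is noted in [9]. The integral is the usual layer-cake passage from truncated second moments to a weak-$\ell^1$ bound. Our contribution is the reduction, together with the direct count that replaces the analysis of the gap.

Section 2 introduces the extra column. Section 3 recalls the algorithm and proves both theorems, and Section 4 concludes.

## 2. Multiple Relaxation OPT Model with a Slack Column

Let $C_{ij}\ge0$, $\eta_{ij}>0$, $\Delta_i=\bar u_i-\hat u_i>0$ and $\varepsilon>0$. A feasible plan of (1.1) has the slack variables

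$$
z_i=\bar u_i-\sum_{j=1}^N\gamma_{ij},\qquad w_i=\sum_{j=1}^N\gamma_{ij}-\hat u_i .
$$

Their totals are the constants $k_1=\sum_i\bar u_i-\sum_{j=1}^Nv_j$ and $k_2=\sum_i\Delta_i-k_1$. The regularized model of [4] adds $\varepsilon E$ to the cost, where

$$
E=\sum_{i,j=1}^N\big[\gamma_{ij}\ln\gamma_{ij}+(\eta_{ij}-\gamma_{ij})\ln(\eta_{ij}-\gamma_{ij})\big]
+\sum_{i=1}^N\big[z_i(\ln z_i-1)+w_i(\ln w_i-1)\big].
$$

Since $z_i+w_i=\Delta_i$, we introduce a column $j=0$ by

$$
\gamma_{i0}=z_i,\qquad \eta_{i0}=\Delta_i,\qquad C_{i0}=0,\qquad v_0=k_1 .
$$

Then $w_i=\eta_{i0}-\gamma_{i0}$. Up to a constant, the second sum in $E$ is the contribution of the new column to the first. The constraints become

$$
\sum_{j=0}^N\gamma_{ij}=\bar u_i,\qquad \sum_{i=1}^N\gamma_{ij}=v_j,\qquad 0\le\gamma_{ij}\le\eta_{ij}
\qquad(1\le i\le N,\ 0\le j\le N),
\tag{2.1}
$$

and they are balanced: $\sum_i\bar u_i=\sum_{j=0}^Nv_j$. The symbol $\boldsymbol\gamma$ still denotes the original $N\times N$ block.

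**Remark 2.1.** The limit $\varepsilon\to0$ of [4, Theorem 2.1] is not needed below, but follows from the standard argument of [7, Proposition 4.1]. Suppose (1.1) is feasible. Then $E$ is continuous and strictly convex on its compact feasible set, so the regularized minimizer $\boldsymbol\gamma_\varepsilon$ is unique. Let $\boldsymbol\gamma^*$ be the unique solution of (1.1) with least $E$. Then

$$
0\le\langle C,\boldsymbol\gamma_\varepsilon-\boldsymbol\gamma^*\rangle\le\varepsilon\big(E(\boldsymbol\gamma^*)-E(\boldsymbol\gamma_\varepsilon)\big).
$$

Every cluster point as $\varepsilon\to0$ therefore solves (1.1) and has $E\le E(\boldsymbol\gamma^*)$. Hence $\boldsymbol\gamma_\varepsilon\to\boldsymbol\gamma^*$, and the slack variables converge with it.

## 3. Generalized Alternating Sinkhorn Algorithm

Subsection 3.1 writes GAS-II in two blocks, and Subsection 3.2 translates the stopping criterion and constants of [4]. The proofs are in Subsection 3.3.

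### 3.1. GAS-II Algorithm

Put $K_{ij}=e^{-C_{ij}/\varepsilon}$. GAS-II [4, Algorithm II] maintains positive numbers $s_i,\psi_j,T$, starting from $s_i=\psi_j=1/N$ and $T=1$. They represent

$$
\gamma_{ij}=\frac{\eta_{ij}s_iK_{ij}\psi_j}{1+s_iK_{ij}\psi_j},\qquad
z_i=\frac{\Delta_iTs_i}{1+Ts_i},\qquad w_i=\Delta_i-z_i .
$$

One iteration solves the following scalar equations in order:

1. $\sum_{j=1}^N\gamma_{ij}-w_i=\hat u_i$ for each $s_i$;
2. $\sum_i\gamma_{ij}=v_j$ for each $\psi_j$;
3. $\sum_iw_i=k_2$ for $T$.

Step 1, the *row step*, fits the rows of (2.1). Steps 2 and 3 fit its columns. As in the analysis of [4], the equations are solved exactly. We assume that they have roots, that is, $0<\bar u_i<\sum_{j=0}^N\eta_{ij}$ for all $i$ and $0<v_j<\sum_i\eta_{ij}$ for $0\le j\le N$.

Set $f_i=\ln s_i$, $g_j=\ln\psi_j$, $g_0=\ln T$ and $\rho_{ij}=K_{ij}e^{f_i+g_j}$. Then $\gamma_{ij}=\eta_{ij}\rho_{ij}/(1+\rho_{ij})$ in every column, including $j=0$. The convex function

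$$
F(f,g)=\sum_{i=1}^N\sum_{j=0}^N\eta_{ij}\ln(1+\rho_{ij})-\sum_{i=1}^N\bar u_if_i-\sum_{j=0}^Nv_jg_j
$$

has the derivatives

$$
r_i:=\frac{\partial F}{\partial f_i}=\sum_{j=0}^N\gamma_{ij}-\bar u_i,\qquad
\frac{\partial F}{\partial g_j}=\sum_{i=1}^N\gamma_{ij}-v_j .
$$

Thus each iteration minimizes $F$ over $f$ and then over $g$. A superscript $(l)$ denotes the value after iteration $l\ge1$. At that moment the columns are fitted, and (2.1) is balanced, so

$$
\nabla F(f^{(l)},g^{(l)})=(r^{(l)},0),\qquad \sum_i r_i^{(l)}=0 .
\tag{3.1}
$$

We write $e_l=\|r^{(l)}\|_2$.

### 3.2. Stopping Criterion and Constants

The dual problem of [4] has the multipliers $(\alpha,\beta,\lambda,a,b)=-\varepsilon\,(x,y,(g_j)_{j\ge1},\ln t_1,\ln t_2)$. Its objective, which is smooth and concave in the multipliers, is $-\varepsilon G$ with

$$
\begin{aligned}
G={}&\sum_{i,j=1}^N\eta_{ij}\ln\big(1+K_{ij}e^{x_i+y_i+g_j}\big)
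+\sum_{i=1}^N\big(t_1e^{x_i}+t_2e^{-y_i}-\bar u_ix_i-\hat u_iy_i\big)\\
&-\sum_{j=1}^Nv_jg_j-k_1\ln t_1-k_2\ln t_2 .
\end{aligned}
$$

These variables are tied to the state of the algorithm by

$$
x_i+y_i=f_i,\qquad t_1e^{x_i}=z_i,\qquad t_2e^{-y_i}=w_i .
$$

This forces $t_1/t_2=T$ and leaves the common scale of $t_1,t_2$ free. Any choice will do, with $t_1,t_2$ held fixed during a row step. The gradient of the dual objective after iteration $l$ is

$$
\Big(\boldsymbol\gamma\mathbf 1+z-\bar u,\ \ \boldsymbol\gamma\mathbf 1-w-\hat u,\ \ \boldsymbol\gamma^T\mathbf 1-(v_j)_{j\ge1},\ \ \sum_iz_i-k_1,\ \ \sum_iw_i-k_2\Big)
=\big(r^{(l)},r^{(l)},0,0,0\big).
\tag{3.2}
$$

The stopping criterion of [4] asks that the Euclidean norms of these five blocks sum to at most $\delta$. It is therefore

$$
2e_l\le\delta .
\tag{3.3}
$$

**The constant $R$.** Let $p_i=\sum_{j=1}^N\eta_{ij}-\bar u_i$ and $q_i=p_i+\Delta_i$. The iteration bound of [4] rests on the hypothesis

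$$
p_i>0,\qquad \gamma_{ij}\ge\eta_{ij}/c\quad(1\le i,j\le N)\quad\text{throughout the algorithm.}
\tag{H}
$$

With extrema taken over $1\le i,j\le N$, put

$$
R=\ln\frac{c\,\eta_{\max}\,q_{\max}}{\eta_{\min}\,K_{\min}\,p_{\min}} .
$$

The constant in [4] has $p_{\max}+\Delta_{\max}$ in place of $q_{\max}$, so it is at least as large.

**The constant $L$.** In [4], $L$ is the maximum of $\|\nabla^2G\|_2$, with the Hessian taken in $(x,y,g)$. The domain is not specified, and over the whole space the supremum is infinite. We require only that $L$ bound this norm on the segments joining the dual variables before and after each row step. This covers the maximum over any convex set containing the states visited.

Our proof uses a smaller constant. Let $M$ be the supremum of $\partial^2F/\partial f_i^2$ over all $i$ and all segments from $(f^{(l)},g^{(l)})$ to $(f^{(l+1)},g^{(l)})$, $l\ge1$. Then

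$$
M\le\frac14\max_i\sum_{j=0}^N\eta_{ij}<\infty,\qquad M\le L .
\tag{3.4}
$$

Indeed, $\partial^2F/\partial f_i^2=\sum_{j=0}^N\eta_{ij}\rho_{ij}/(1+\rho_{ij})^2$, which gives the first bound. This sum is at most $h_i+\Delta_i/4$, where $h_i$ collects the terms with $j\ge1$. The second derivative of $G$ in the unit direction that raises $x_i$ and $y_i$ equally is

$$
2h_i+\tfrac12\big(t_1e^{x_i}+t_2e^{-y_i}\big).
$$

Along the segment of a row step, $x_i+y_i$ takes every value between $f_i^{(l)}$ and $f_i^{(l+1)}$, so $h_i\le L/2$ on that interval. At an endpoint the last bracket equals $\Delta_i$, so $\Delta_i/4\le L/2$. Adding these gives $M\le L$.

### 3.3. Convergence Analysis of GAS-II Algorithm

The following two theorems contain Theorems 3.3 and 3.4 of [4], respectively.

**Theorem 3.1.** *Every limit point of the multipliers $(\alpha^{(l)},\beta^{(l)},\lambda^{(l)},a^{(l)},b^{(l)})$ of GAS-II is a global maximizer of the dual objective, and hence a coordinatewise maximizer.*

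**Theorem 3.2.** *Assume (H) and let $\delta>0$. The stopping criterion (3.3) fails for at most $8\sqrt NMR/\delta$ indices $l\ge1$. In particular, GAS-II stops at an iteration*

$$
l\le1+\frac{8\sqrt NMR}{\delta}\le\left\lceil4+\frac{8\sqrt NLR}{\delta}\right\rceil .
$$

We begin with Theorem 3.1, which needs only the decrease of $F$ in one iteration.

*Proof of Theorem 3.1.* The function $F(\cdot,g^{(l)})$ is a sum of convex functions $\varphi_i(f_i)$ of one variable. On the interval $I_i$ between $f_i^{(l)}$ and $f_i^{(l+1)}$, the derivative $\varphi_i'$ runs monotonically from $r_i^{(l)}$ to $0$, and $\varphi_i''\le M$. So the row step lowers $\varphi_i$ by

$$
\int_{I_i}|\varphi_i'|\ \ge\ \frac1M\int_{I_i}|\varphi_i'|\,\varphi_i''=\frac{(r_i^{(l)})^2}{2M}.
$$

Fitting the columns does not increase $F$, and therefore

$$
F^{(l)}-F^{(l+1)}\ge\frac{e_l^2}{2M}\qquad(l\ge1).
\tag{3.5}
$$

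If the multipliers converge along a subsequence, so does $(f^{(l)},g^{(l)})$. The monotone sequence $F^{(l)}$ then has a finite limit, and (3.5) gives $e_l\to0$. By (3.2), the gradient of the concave dual objective vanishes at the limit point. ∎

For Theorem 3.2 we need one lemma.

**Lemma 3.3.** *Under (H), $\max_if_i^{(l)}-\min_if_i^{(l)}\le R$ for all $l\ge1$.*

*Proof.* Consider the state just after the row step that produces $f^{(l)}$. There $\sum_{j=1}^N(\eta_{ij}-\gamma_{ij})=p_i+z_i$. Since $\eta_{ij}-\gamma_{ij}=\gamma_{ij}/(s_iK_{ij}\psi_j)$, we get

$$
s_i=\sum_{j=1}^N\frac{\gamma_{ij}}{K_{ij}(p_i+z_i)}\cdot\frac1{\psi_j}.
$$

By (H), $K_{ij}\le1$ and $0<z_i<\Delta_i$, every coefficient of $1/\psi_j$ lies between $\eta_{\min}/(c\,q_{\max})$ and $\eta_{\max}/(K_{\min}p_{\min})$. These bounds have ratio $e^R$, so $s_i/s_k\le e^R$ for all $i,k$. ∎

*Proof of Theorem 3.2.* Fix $n$, and let $1\le l<n$. By Lemma 3.3, all entries of $f^{(l)}-f^{(n)}$ lie within $R$ of a common number. Subtracting that number does not change the inner product with $r^{(l)}$, whose entries sum to zero. Hence (3.5), the convexity of $F$ and (3.1) give

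$$
\frac1{2M}\sum_{k=l}^{n-1}e_k^2\ \le\ F^{(l)}-F^{(n)}\ \le\ \big\langle r^{(l)},f^{(l)}-f^{(n)}\big\rangle\ \le\ R\,\|r^{(l)}\|_1\ \le\ \sqrt N R\,e_l .
\tag{3.6}
$$

Put $A=2\sqrt NMR$, and let $k$ range over $1,\dots,n-1$. For every $t>0$,

$$
\sum_{k:\ e_k\le t}e_k^2\le At .
$$

Indeed, either the sum is empty, or we apply (3.6) to the first index $l$ with $e_l\le t$. Consequently,

$$
\#\{k:e_k>\delta/2\}
=\sum_{k:\ e_k>\delta/2}e_k^2\int_{e_k}^\infty\frac{2\,dt}{t^3}
\ \le\ \int_{\delta/2}^\infty\frac2{t^3}\sum_{k:\ e_k\le t}e_k^2\,dt
\ \le\ \frac{4A}{\delta}=\frac{8\sqrt NMR}{\delta}.
$$

Since $n$ is arbitrary, this proves the first claim. The second follows from it and $M\le L$. ∎

**Remark 3.4.** The count over $k<n$ involves only the first $n$ iterations. For the bound on the stopping time, (H) and the Hessian bound are therefore needed only until the algorithm stops.

## 4. Conclusions and Outlook

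With its slack variables stored in one column, GAS-II is a two-block alternating minimization. Its convergence follows from the descent estimate (3.5), and its iteration bound follows from (3.6) and one integral. The bound counts all violations of the stopping criterion, including any after the first success. By (3.4), it also holds with the explicit constant $\frac14\max_i\sum_{j=0}^N\eta_{ij}$ in place of $L$.

The final count uses only the inequality $\sum_{k\ge l}e_k^2\le Ae_l$, so it applies to other methods as well. For the $\ell^1$ errors of the classical Sinkhorn algorithm, [3, Lemma 2 and (11)] give this inequality with $A=2R$, where $R$ is the constant of that paper. The count then recovers its leading term $4R/\delta$ without switching. For the GAS-I algorithm of [4], which keeps $T=1$, the residual need not sum to zero, and our argument does not give a bound with the same $R$.

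## References

[1] J. Altschuler, J. Weed, and P. Rigollet, *Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration*, NeurIPS, 2017.

[2] L. A. Caffarelli and R. J. McCann, *Free boundaries in optimal transport and Monge–Ampère obstacle problems*, Ann. of Math., 171 (2010), pp. 673–730.

[3] P. Dvurechensky, A. Gasnikov, and A. Kroshnin, *Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm*, ICML, 2018; arXiv:1802.04367.

[4] J. Fan, T. Wu, and H. Wu, *The optimal production transport: model and algorithm*, arXiv:2406.03090, 2024.

[5] P. Ghosal and M. Nutz, *On the convergence rate of Sinkhorn's algorithm*, Math. Oper. Res., 2025.

[6] G. Peyré, *Robust sublinear convergence rates for iterative Bregman projections*, arXiv:2602.01372, 2026.

[7] G. Peyré and M. Cuturi, *Computational optimal transport*, Found. Trends Mach. Learn., 11 (2019), pp. 355–607.

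[8] P. Tseng, *Convergence of a block coordinate descent method for nondifferentiable minimization*, J. Optim. Theory Appl., 109 (2001), pp. 475–494.

[9] G. Wang, *Almost-sharp $O(k^{-1}\log k)$ convergence rate for the Sinkhorn algorithm in the asymptotically scalable case*, arXiv:2604.26265, 2026.

[10] T. Wu, Q. Cheng, Z. Wang, C. Zhang, B. Bai, Z. Huang, and H. Wu, *The double regularization method for capacity constrained optimal transport*, arXiv:2212.00354, 2022.

## Appendix A. Separate Bounds on the Dual Variables

This appendix is not used in the proofs. Lemma 3.5 of [4] asserts that $x$ and $y$ each have oscillation at most $R$, along the run and at a dual optimum. The following example shows why we bound only their sum $f$.

Take $N=2$, $C=0$, $\eta_{ij}=1$ and $v_1=v_2=\frac12$. Let $(\Delta_1,\Delta_2)=(\frac12,\frac1{100})$, $\bar u_i=\frac{1+\Delta_i}2$ and $\hat u_i=\frac{1-\Delta_i}2$. The point

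$$
t_1=t_2=1,\qquad e^{x_i}=e^{-y_i}=\Delta_i/2,\qquad \psi_j=1/3
$$

gives $\gamma_{ij}=\frac14$ and makes the dual gradient vanish. It is therefore a dual optimum, and $x_1-x_2=\ln50$.

On the other hand, (H) holds with $c=14$. By symmetry, $\psi_1=\psi_2$ at all times, and initially $\gamma_{ij}=\frac15$. After a row step, $\gamma_{ij}\in[\frac18,\frac38]$, so $\rho_{ij}\in[\frac17,\frac35]$ and $s_i/s_k\le\frac{21}5$. After the columns are fitted, the larger entry in each of columns 1 and 2 has $\rho_{ij}\ge\frac13$. The smaller one then has $\rho_{ij}\ge\frac5{63}$, that is, $\gamma_{ij}\ge\frac5{68}>\frac1{14}$.

Since $p_{\min}=\frac54$ and $p_{\max}+\Delta_{\max}<2$, the constant of [4] is less than $\ln22.4$, which is smaller than $x_1-x_2$.
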